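# Distributed Diversity Maximization via Two Exchange Arguments

Claude

*Autonomous unpublished manuscript*

## Abstract

Diversity maximization asks for $k$ points of a metric space with the largest sum of pairwise distances. Abbasi Zadeh, Ghadiri, Mirrokni, and Zadimoghaddam proposed a two-phase greedy algorithm for this problem as a tool for distributed feature selection. They proved an approximation factor of $\frac{1-\epsilon}{4}$ with high probability under random partitioning, and of $\frac{8}{25}-\epsilon$ in expectation when every point is sent to several machines. In this paper, we derive both theorems from two short exchange arguments, using no concentration bound and no external result. The simpler proofs also give stronger guarantees for the same algorithm. The factor $\frac14$ holds for every partition and any number of machines, and multiplicity raises it to $\frac13-\epsilon$.

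## Introduction

Selecting a few mutually distant objects from a large collection is a basic task in data summarization and feature selection. When the collection does not fit on one machine, a natural approach is to split it, select greedily in each part, and select greedily again among the results. This is the algorithm DDisMI of (Abbasi Zadeh et al. 2017), who prove two guarantees for it:

1. For constant $0<\epsilon\le\frac14$ and a random partition among $m\ge 6/\epsilon$ machines, it is a $\frac{1-\epsilon}{4}$-approximation with probability $1-e^{-\Omega(\epsilon k)}$.
2. If each point is sent to $C=\ln(1/\epsilon)/\epsilon$ random machines, it is a $(\frac{8}{25}-\epsilon)$-approximation in expectation.

Their first proof counts the selected points near each discarded optimum point, and uses a Chernoff bound to show that there are enough distinct representatives. Their second proof estimates the loss on three types of pairs and maximizes a quadratic. Both invoke the centralized analysis of (Birnbaum and Goldman 2009), and the second also invokes a lemma of (Mirrokni and Zadimoghaddam 2015). We avoid these steps by bounding the change in diversity directly, without requiring representatives to be nearby.

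### Our Contributions

- We show that all points discarded by one greedy run can be exchanged together for selected points, at a total cost of at most the diversity of that run (Lemma 1). The centralized $\frac12$-approximation is a special case, so it need not be cited.
- We show that a single discarded point can be exchanged at a $\frac2k$ fraction of this cost (Lemma 2). Doing so at most $k$ times gives the first guarantee with no $\epsilon$, no randomness, and no condition on $m$.
- We obtain the second guarantee, with $\frac13$ in place of $\frac8{25}$, from two applications of Lemma 1 and a one-line probability estimate.

## Related Work

**Diversity Maximization.** The greedy algorithm was shown to be a $\frac14$-approximation in (Ravi, Rosenkrantz, and Tayi 1994). The factor $\frac12$ was obtained through factor-revealing linear programs in (Birnbaum and Goldman 2009). A direct proof, which also allows a submodular term, appears in (Borodin et al. 2017). It averages the triangle inequality to bound each greedy gain from below. Lemma 1 also averages the triangle inequality, but it compares two whole solutions position by position.

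**Composable Core-sets.** The framework, and its analysis through representatives of the optimum points, are due to (Indyk et al. 2014). For arbitrary partitions, (Aghamolaei, Farhadi, and Zarrabi-Zadeh 2015) obtain a core-set factor of about $\frac16$, and hence about $\frac1{12}$ overall. Our proof gives $\frac13$ and $\frac14$, respectively. Other algorithms achieve better factors in bounded doubling dimension (Ceccarello et al. 2017), and improved randomized core-set algorithms are announced in the abstract of (Epasto, Mirrokni, and Zadimoghaddam 2019). Our subject is the analysis of DDisMI itself, for which we know of no earlier simplification.

We reuse two ingredients of (Abbasi Zadeh et al. 2017). The first is the greedy inequality (1) below, together with its sum over all steps. The second is the plan of replacing the points that one reference machine would reject by that machine's output. Asking whether a random machine would select a given point goes back to (Mirrokni and Zadimoghaddam 2015) and (Barbosa et al. 2015). To our knowledge, the two exchange lemmas are new.

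**Feature Selection.** In (Abbasi Zadeh et al. 2017), the points are features and the metric combines redundancy with relevance to the class labels. Our results hold for every metric, so they cover this application. A multi-label extension with an additional submodular term is studied in (Ghadiri and Schmidt 2019).

## The Diversity Maximization Model

Let $(N,d)$ be a finite metric space and let $2\le k\le |N|$. Distinct points may be at distance zero. For $X\subseteq N$, define

$$\mathrm{Div}(X)=\sum_{\{p,q\}\subseteq X}d(p,q),\qquad \mathrm{opt}(X)=\max_{O\subseteq X,\ |O|\le k}\mathrm{Div}(O).$$

We fix a set $\mathrm{OPT}$ of $k$ points with $\mathrm{Div}(\mathrm{OPT})=\mathrm{opt}(N)$.

**Definition 1.** *An ordered set $S=(p_1,\dots,p_k)$ of $k$ distinct points **dominates** a point $o\notin S$ if*

$$\sum_{i<j}d(p_i,o)\le\sum_{i<j}d(p_i,p_j)\qquad\text{for all }1\le j\le k.\tag{1}$$

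The right-hand sides of (1) add up to $\mathrm{Div}(S)$.

## Algorithm DDisMI and Its Guarantees

We first recall the algorithms of (Abbasi Zadeh et al. 2017).

> **Algorithm 1: Greedy$(T)$**
> 1. If $|T|<k$, return $T$. Otherwise pick a first point $p_1\in T$.
> 2. For $j=2,\dots,k$, pick an unselected $p_j\in T$ maximizing $\sum_{i<j}d(p_i,p_j)$.
> 3. Return $(p_1,\dots,p_k)$.

> **Algorithm 2: DDisMI**
> 1. Distribute $N$ among $m$ machines, with machine $\ell$ receiving $T_\ell$.
> 2. Compute $S_\ell=\mathrm{Greedy}(T_\ell)$ for $1\le\ell\le m$.
> 3. Compute $S_0=\mathrm{Greedy}(U)$, where $U=S_1\cup\dots\cup S_m$.
> 4. Return the most diverse of $S_0,S_1,\dots,S_m$.

We write $\mathrm{ALG}$ for the diversity of the returned set. By its selection rule, $\mathrm{Greedy}(T)$ dominates every point of $T$ that it discards. Complete proofs of the next two theorems are in the Appendix.

**Theorem 1.** *For every $m\ge1$ and all sets $T_1,\dots,T_m$ with union $N$, we have $\mathrm{ALG}\ge\frac14\mathrm{Div}(\mathrm{OPT})$, however first points are chosen and ties are broken.*

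**Proof sketch.** *Take a discarded optimum point, and replace it by the nearest point that its machine selected and that is not already in the solution. This costs at most $\frac2k\mathrm{ALG}$. After at most $k$ replacements the solution lies in $U$, where its diversity is at most $2\,\mathrm{ALG}$.* □

In particular, the first guarantee of the Introduction holds with probability one.

With *multiplicity* $C$, each point is sent, independently of the other points, to $C$ uniformly random machines. These may be drawn with or without replacement. Here we use the standard convention that Greedy is *consistent*: deleting a discarded point from the input does not change the output sequence. This holds whenever a fixed priority order decides the first point and all ties.

The original proof needs the same convention when it applies the greedy inequality of machine 1 to points that this machine never received. It is stated explicitly in (Mirrokni and Zadimoghaddam 2015) and (Ghadiri and Schmidt 2019). The Appendix shows that even the factor $\frac8{25}-\epsilon$ can fail without it.

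**Theorem 2.** *With multiplicity $C$,*

$$\mathbb E[\mathrm{ALG}]\ge\frac13\Big(1-\frac{2}{C+1}\Big)\mathrm{Div}(\mathrm{OPT}).$$

*In particular, multiplicity $\ln(1/\epsilon)/\epsilon$, rounded either way, gives an expected approximation factor of at least $\frac13-\epsilon>\frac8{25}-\epsilon$.*

## Conclusions

Both guarantees of DDisMI follow, in stronger form, from two exchange properties of the greedy order. For arbitrary partitions the factor $\frac14$ is exact, as an example in the Appendix shows. We leave open the exact factor of the algorithm under random distribution, with or without multiplicity.

## Appendix

### Complete proofs

In both lemmas, $S=(p_1,\dots,p_k)$ is an ordered set of $k$ distinct points.

**Lemma 1 (exchanging many points).** *Let $S\subseteq X$ and $|O|\le k$. If $S$ dominates every point of $O\setminus X$, then*
$$\mathrm{Div}(O)\le\mathrm{Div}(S)+\mathrm{opt}(X).$$

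**Proof.** By adding points of $S$ to $O$, we may assume $|O|=k$. We may also assume that $B=O\setminus X$ is nonempty.

Insert $p_1,p_2,\dots$ in turn into $O\cap X$ until the set has $k$ elements, say after $p_t$. List this subset of $X$ as $x_1,\dots,x_k$, with $x_i=p_i$ for $i\le t$. Call position $i$ *new* if $x_i\notin O$. There are $|B|$ new positions, and all are at most $t$.

Now list $O$ as $y_1,\dots,y_k$ by placing $B$ in the new positions in uniformly random order, and setting $y_i=x_i$ elsewhere. For every $j$,

$$\sum_{i<j}\mathbb E\,d(y_i,x_i)\le\sum_{i<j}d(p_i,p_j)
\qquad\text{and}\qquad
\sum_{i<j}d(x_i,y_j)\le\sum_{i<j}d(x_i,x_j).\tag{2}$$

For the first inequality, $\mathbb E\,d(y_i,x_i)$ equals $\frac1{|B|}\sum_{o\in B}d(p_i,o)$ if $i$ is new, and is zero otherwise. So it follows by averaging (1) over $o\in B$. The second is an equality if $j$ is not new. If $j$ is new, then $j\le t$ and it is (1) for $o=y_j$.

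Since $d(y_i,y_j)\le d(y_i,x_i)+d(x_i,y_j)$, summing (2) over $j$ gives

$$\mathrm{Div}(O)=\mathbb E\sum_{j}\sum_{i<j}d(y_i,y_j)\le\mathrm{Div}(S)+\mathrm{Div}(\{x_1,\dots,x_k\})\le\mathrm{Div}(S)+\mathrm{opt}(X).\qquad\square$$

Taking $X=S=S_0$, with $O$ an optimal subset of $U$, yields

$$\mathrm{opt}(U)\le2\,\mathrm{Div}(S_0)\le2\,\mathrm{ALG}.\tag{3}$$

Here $|S_0|=k$, because either some machine selects $k$ points or $U=N$.

**Lemma 2 (exchanging one point).** *Let $|O|=k$ and suppose that $S$ dominates $o\in O$. Then there is $u\in S\setminus O$ such that $O'=(O\setminus\{o\})\cup\{u\}$ satisfies*
$$\mathrm{Div}(O)-\mathrm{Div}(O')\le\tfrac2k\,\mathrm{Div}(S).$$

**Proof.** Since $o\notin S$, the set $S\setminus O$ is nonempty. Let $u$ be a point of it nearest to $o$, and put

$$r=d(o,u),\qquad e(p)=\max\{0,\ r-d(o,p)\},\qquad E=\sum_{p\in O\setminus\{o\}}e(p).$$

By the triangle inequality, $d(o,p)-d(u,p)\le d(o,p)-|d(o,p)-r|=r-2e(p)$. Summing over $p\in O\setminus\{o\}$ gives

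$$\mathrm{Div}(O)-\mathrm{Div}(O')\le(k-1)r-2E.$$

By the choice of $u$, the function $e$ vanishes on $S\setminus O$, so $\sum_i e(p_i)\le E$. Summing (1) over $j$ and using $d(o,p_i)\ge r-e(p_i)$, we obtain

$$\mathrm{Div}(S)\ge\sum_{i=1}^k(k-i)\,d(o,p_i)\ge\binom k2r-kE=\frac k2\big((k-1)r-2E\big).\qquad\square$$

**Proof of Theorem 1.** Start with $O=\mathrm{OPT}$. Any point of $O\setminus U$ was discarded by some machine $\ell$, so $S_\ell$ dominates it. Lemma 2 replaces it by a point of $U\setminus O$ at a cost of at most $\frac2k\mathrm{Div}(S_\ell)$. After at most $k$ replacements we have $O\subseteq U$. Together with (3), this gives

$$\mathrm{Div}(\mathrm{OPT})\le\mathrm{opt}(U)+2\max_{1\le\ell\le m}\mathrm{Div}(S_\ell)\le4\,\mathrm{ALG}.\qquad\square$$

The middle expression is also at most $3\,\mathrm{opt}(U)$, which is the core-set factor $\frac13$ mentioned in Related Work.

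**Proof of Theorem 2.** Say that machine $\ell$ *accepts* $o$ if $o\in\mathrm{Greedy}(T_\ell\cup\{o\})$. This depends only on where the points other than $o$ are sent. If $\ell$ does not accept $o$, then $\mathrm{Greedy}(T_\ell\cup\{o\})=S_\ell$ by consistency, so $S_\ell$ dominates $o$.

Choose a machine $J$ uniformly at random, independently of everything else. Call $o$ *lost* if $J$ accepts $o$ but $o\notin U$. Let $O$ consist of the points of $\mathrm{OPT}$ that are not lost. Then $S_J$ dominates every point of $O\setminus U$, so Lemma 1 and (3) give

$$\mathrm{Div}(O)\le\mathrm{Div}(S_J)+\mathrm{opt}(U)\le3\,\mathrm{ALG}.\tag{4}$$

(If $|S_J|<k$, then $J$ accepts every point, so $O\subseteq U$ and (4) is immediate.)

Fix $o$ and condition on where all other points are sent. Let $q$ be the fraction of machines that accept $o$. For $o$ to be lost, $J$ must accept it while none of its own $C$ machines does. This has probability at most

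$$q(1-q)^C\le\frac1{C+1},$$

because $(C+1)q(1-q)^C$ is the probability of exactly one success in $C+1$ independent trials with success probability $q$.

Hence each pair of points of $\mathrm{OPT}$ lies in $O$ with probability at least $1-\frac2{C+1}$. Taking expectations in (4) proves the stated bound.

The last claim is trivial for $\epsilon\ge\frac13$. For $\epsilon<\frac13$ we have $C+1>\ln(1/\epsilon)/\epsilon>1/\epsilon$, so the factor is at least $\frac13(1-2\epsilon)\ge\frac13-\epsilon$. □

### Examples

These examples delimit the statements and are not used in the proofs.

**Theorem 1 is tight.** Take disjoint cliques $K_0,\dots,K_k$ with $k$ vertices each. For $1\le\ell\le k$, join every vertex of $K_\ell$ to all of $K_0$ and to a new vertex $o_\ell$. Use the shortest-path metric with unit edges.

Give $K_0$ to one machine and each $K_\ell\cup\{o_\ell\}$ to a separate machine. Let the priority order put $K_0$ first and the points $o_\ell$ last. The machines return the cliques and the second phase returns $K_0$, so $\mathrm{ALG}=\binom k2$. The points $o_\ell$ are at pairwise distance $4$, so their diversity is $4\binom k2$.

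**Consistency cannot be dropped.** Let $k\ge8$. Take groups $Y,Z_1,\dots,Z_{k-1}$ of $n$ points each, and points $o_1,\dots,o_{k-1}$. Use the shortest-path metric of the following edges.

| Edges | inside $Y$ | $Y$ to $Z_j$ | inside $Z_j$ | $Z_i$ to $Z_j$, $i\ne j$ | $o_j$ to $Z_j$ |
|---|---|---|---|---|---|
| Length | 11 | 10 | 20 | 19 | 19 |

Every edge is a shortest path, and $d(o_i,o_j)=57$ is the diameter. Add a point $x$ at distance $4k$ from all others. The $k$ special points $x,o_1,\dots,o_{k-1}$ have diversity $(65-\frac{114}{k})\binom k2$.

Fix $C$ and $k$, and take $m$ and then $n$ large. With probability arbitrarily close to one, no machine receives two special points, and each machine receives at least $k$ points of every group.

On this event, let a run start in $Z_j$ if its input contains $o_j$, and in $Y$ otherwise. This rule is not consistent. A run of the first kind stays in $Z_j$ and has diversity $20\binom k2$. Every other run, including the second phase, selects only from $Y\cup\{x\}$ and has diversity at most $4k(k-1)+11\binom k2=19\binom k2$.

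Thus, for any $C$ and $\eta>0$, taking $k$ large gives an instance with expected approximation factor below $\frac{20}{65}+\eta$, whereas $\frac{20}{65}<\frac8{25}$.
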